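\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Gsub}{G^{(n_0)}}
\newcommand{\tri}{\triangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Sharp sample size thresholds for sparse random intersection graphs
with arbitrarily thinned communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a thinned random intersection graph, each community links each pair of its
members with probability $q$. Karjalainen, van Leeuwaarden and Leskel\"a showed
that if the mean degree $\lambda$, the mean number of memberships $\mu$, and $q$
are fixed, then they can be estimated from the subgraph induced by
$n_0\gg n^{2/3}$ of the $n$ nodes. We let all three parameters depend on $n$ and
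give a necessary and sufficient condition for consistent estimation. For
$\lambda$ and $\mu$ of constant order it reads
$n_0\gg\min\{n^{2/3}q^{-1/3},\,n^{5/4}q^{1/2}\}$, so that estimation is possible
for every $q$ exactly when $n_0\gg n^{9/10}$. One explicit estimator, based on
links, 2-stars, 3-stars and triangles, attains the threshold. Its rates of
convergence are minimax optimal when the observed degree within a community is
polynomially small.
\end{abstract}

\section{Introduction}

Overlapping communities are a common explanation for clustering in sparse
networks. A random intersection graph \cite{KSS} turns each community into a
clique, and its thinned version keeps each link of such a clique with
probability $q$. Since the communities are not observed, the parameters have to
be inferred from the links, often within a small sample of the nodes.

Karjalainen and Leskel\"a \cite{KL} constructed consistent moment estimators for
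$q=1$ from a sample of $n_0\gg n^{2/3}$ nodes. Karjalainen, van Leeuwaarden and
Leskel\"a \cite{KLL} did the same for the thinned Bernoulli model with fixed
parameters $(\lambda,\mu,q)$, in which the number of communities $m$ is of order
$n$. Later work on more general superpositions of random graphs established
concentration of subgraph counts, also for vanishing link probabilities
\cite{GKL}, as well as normal and stable limits \cite{BKL}. These results too
assume $m\asymp n$, and they concern the fully observed graph. Yet nine of the
ten fits in \cite[Table~1]{KLL} return at most 100 communities, for networks with
up to three million nodes. This motivates a theory in which $m/n$ and $q$ may
vanish.

This paper determines when the Bernoulli model can be estimated, with no
restriction on $q$ or $m/n$, provided that the observed mean degree is bounded
and $\mu$ is bounded away from zero. The answer involves two competing sources
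of information. Triangles reveal $q$ when communities are numerous. When they are
few, the third moment of the degrees does better, because it detects that the
number of memberships of a node is binomial rather than Poisson. The required
sample size is therefore not monotone in $q$. It is even possible to recover $m$
exactly, and $q$ consistently, from a sample containing no cycle.
Theorem~\ref{thm:upper} gives the estimator and its rates, and contains the
consistency conclusion of \cite{KLL} as a special case.
Theorem~\ref{thm:lower} shows that no other statistic improves the threshold.

Most of the work goes into the lower bound. We make $m$ a continuous parameter
by splitting one community gradually into two, and apply a cluster expansion
\cite{KP,FV} to the law of the graph, viewed as an element of a convolution
algebra. Its terms are bounded by second moment estimates for planted subgraphs.
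Estimates of this kind were used by Brennan, Bresler and Nagaraj \cite{BBN} to
compare unthinned intersection graphs with Erd\H{o}s--R\'enyi graphs, and Wee and
Mao \cite{WM} applied cluster expansions to log-likelihood ratios of planted
matchings. Estimating a binomial index from moments is a classical idea
\cite{OPZ}. Computational limits for counting communities in a different model
are studied in \cite{RSWY}.

\medskip\noindent{\bf Notation.}
We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $a\asymp b$ for
$a\lesssim b\lesssim a$. The symbols $O_\pr$ and $o_\pr$ are their usual
stochastic analogues. A graph $R$ without isolated nodes is identified with its
link set. It has $|R|$ links, node set $V(R)$, and $v(R)$ nodes. The star with
$j$ links is $S_j$ and the triangle is $\tri$. An estimator is
\emph{consistent} if its ratio to the true value tends to one in probability.

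\section{Model description}

The Bernoulli model of \cite{KLL} has $n$ nodes and a parameter
$\theta=(m,p,q)$, where $m\ge1$ is an integer, $0<p<1$ and $0<q\le1$. Its
adjacency matrix is
\[
 G_{ij}=\max_{1\le k\le m}B_{i,k}B_{j,k}C_{ij,k},\qquad i\neq j,
\]
where the memberships $B_{i,k}$ and the coins $C_{ij,k}=C_{ji,k}$ are independent
Bernoulli variables with means $p$ and $q$. We know $n$ and observe the subgraph
$\Gsub$ induced by $[n_0]=\{1,\dots,n_0\}$. Put
\[
 \rho=mp^2q,\qquad \lambda=n\rho,\qquad \mu=mp,\qquad
 d=n_0\rho,\qquad c=n_0pq=d/\mu .
\]
To first order, $\rho$ is the link density, $\lambda$ and $d$ are the mean degrees
of $G$ and $\Gsub$, and $c$ is the mean observed degree within one community.

\section{Analysis of local model characteristics}

\subsection{Sparse parameter regime}

All of $n,n_0,m,p,q$ depend on a scale index, which tends to infinity and is
suppressed.

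\begin{assumption}\label{ass}
$n_0\to\infty$, $d\lesssim1$, $\mu\gtrsim1$, and $1-p\gtrsim1$.
\end{assumption}

The bound on $d$ holds for every $n_0\le n$ when $\lambda$ is bounded. The
information in the sample will be measured by
\[
 I_1=n_0d,\qquad I_2=n_0c^2,\qquad I_\tri=mc^3,\qquad
 I_\star=\frac{n_0\mu c^3}{m^2},\qquad I_3=I_\tri+I_\star .
\]
Direct substitution gives
\begin{equation}\label{eq:rel}
 I_2=\frac{d}{\mu^2}I_1,\quad I_\star=\frac{d}{m^2}I_2,\quad
 I_\tri=\mu qI_2=cqI_1,\quad mc^4=dqI_2,
\end{equation}
so that $I_\star\lesssim I_2\lesssim I_1\lesssim n_0$ under
Assumption~\ref{ass}. Moreover,
\begin{equation}\label{eq:amgm}
 I_3\ \ge\ I_\tri^{2/3}I_\star^{1/3}\ =\ c^3(n_0\mu)^{1/3}.
\end{equation}

\subsection{Subgraph densities}

Let $b=pq(1-p)$, so that $b\asymp\rho/\mu\lesssim\rho$.

\begin{proposition}\label{prop:dens}
Under Assumption~\ref{ass}, a given copy of $H\in\{S_1,S_2,S_3,\tri\}$ is
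contained in $G$ with probability $(1+O(\rho))s(H)$, where
\begin{align*}
 s(S_1)&=\rho, & s(S_3)&=\rho(\rho^2+3\rho b+b^2)-\rho^2b/m,\\
 s(S_2)&=\rho(\rho+b), & s(\tri)&=(\rho+b)^3+(m-1)b^3 .
\end{align*}
\end{proposition}

Thus links and 2-stars determine $\rho$ and $b$, after which either 3-stars or
triangles determine $m$. The other parameters follow from the identities
$1/\mu=b/\rho+1/m$ and $q=m\rho/\mu^2$.

\section{Parameter estimation of sparse models}

\subsection{Empirical subgraph counts}

Let $\hat s(H)$ be the number of copies of $H$ in $\Gsub$, not necessarily
induced, divided by the number of copies in the complete graph on $[n_0]$.

\begin{proposition}\label{prop:emp}
Under Assumption~\ref{ass}, for $H\in\{S_1,S_2,S_3,\tri\}$,
\[
 \hat s(H)=s(H)+O_\pr\Big(s(H)^{1/2}\,n_0^{-v(H)/2}\Big).
\]
\end{proposition}

\subsection{Parameter estimation in the Bernoulli model}

Define
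\[
 \hat\rho=\hat s(S_1),\qquad
 \hat b=\hat s(S_2)/\hat\rho-\hat\rho,\qquad
 Z=\hat\rho(\hat\rho^2+3\hat\rho\hat b+\hat b^2)-\hat s(S_3).
\]
Let $\hat m$ be a positive integer nearest to
\[
 \tilde m=
 \begin{cases}
  \hat s(\tri)/\hat b^3, & \text{if } \hat\rho^3\hat s(\tri)\ge n_0Z^2,\\
  \hat\rho^2\hat b/Z, & \text{otherwise,}
 \end{cases}
\]
and set
\[
 \hat\lambda=n\hat\rho,\qquad
 \hat\mu=\big(\hat b/\hat\rho+1/\hat m\big)^{-1},\qquad
 \hat q=\hat m\hat\rho/\hat\mu^2 .
\]
If a denominator vanishes, the estimators are given arbitrary values. To state
the rates, let $\delta=0$ if $I_\star\gg m^2$, and $\delta=I_3^{-1/2}$ otherwise.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{eq:cond}
 I_2\to\infty\qquad\text{and}\qquad I_3\to\infty .
\end{equation}
Then $\hat\lambda,\hat\mu,\hat q,\hat m$ are consistent, and
\begin{equation}\label{eq:rates}
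\begin{gathered}
 \hat\lambda/\lambda=1+O_\pr\big(I_1^{-1/2}\big),\qquad
 \hat\mu/\mu=1+O_\pr\big(I_2^{-1/2}+p\delta\big),\\
 \hat q/q=1+O_\pr\big(I_2^{-1/2}+\delta\big).
\end{gathered}
\end{equation}
If $I_\star\gg m^2$, then $\pr(\hat m=m)\to1$.
\end{theorem}

\begin{proof}
Put $\varepsilon_j=(n_0d^j)^{-1/2}$. Then
$\varepsilon_1\lesssim\varepsilon_2\lesssim\varepsilon_3$ and
$\mu\varepsilon_2=I_2^{-1/2}\to0$. Proposition~\ref{prop:emp} gives
$\hat s(S_j)=s(S_j)+O_\pr(\rho^j\varepsilon_j)$. Hence
\[
 \frac{\hat\rho}{\rho}=1+O_\pr(I_1^{-1/2}),\qquad
 \frac{\hat b}{b}=1+O_\pr(I_2^{-1/2}),\qquad
 Z=\frac{\rho^2b}{m}+O_\pr(\rho^3\varepsilon_3).
\]
Rescaling the last relation, and applying Proposition~\ref{prop:emp} to
triangles, we get
\begin{equation}\label{eq:snr}
\begin{aligned}
 n_0^2\rho^{-3/2}Z&=(1-p)I_\star^{1/2}+O_\pr(1),\\
 n_0^3\hat s(\tri)&=(1-p)^3I_\tri+O_\pr(1+I_\tri^{1/2}).
\end{aligned}
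\end{equation}
So the first formula for $\tilde m$ has relative error
$O_\pr(I_2^{-1/2}+I_\tri^{-1/2})$ if $I_\tri\to\infty$, and the second has
relative error $O_\pr(I_2^{-1/2}+I_\star^{-1/2})$ if $I_\star\to\infty$.

It suffices to consider subsequences along which $I_\tri/I_\star$ converges in
$[0,\infty]$. If the limit is $\infty$, then by \eqref{eq:snr} the first formula
is selected with probability tending to one. If it is $0$, the same holds for the
second. Otherwise $I_\tri\asymp I_\star\asymp I_3$ and the choice is immaterial.
Since $|\hat m-m|\le2|\tilde m-m|$, in all cases
\[
 \hat m/m=1+O_\pr(I_2^{-1/2}+I_3^{-1/2}).
\]
If $I_\star\gg m^2$, then $I_2,I_3\gg m^2$ by \eqref{eq:rel}, so the integer
$\hat m-m$ is $o_\pr(1)$ and $\pr(\hat m=m)\to1$. Finally,
\[
 \frac{\mu}{\hat\mu}=(1-p)\frac{\hat b/b}{\hat\rho/\rho}+p\,\frac m{\hat m},
 \qquad
 \frac{\hat q}{q}=\frac{\hat m}{m}\,\frac{\hat\rho}{\rho}\,
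 \Big(\frac{\mu}{\hat\mu}\Big)^2,
\]
which gives \eqref{eq:rates}. \qed
\end{proof}

\subsection{Lower bounds}

The \emph{class} of a sequence $\theta$ consists of all sequences
$\theta'=(m',p',q')$, with the same $n$ and $n_0$, that satisfy
Assumption~\ref{ass} and $m'\asymp m$, $p'\asymp p$, $q'\asymp q$. Condition
\eqref{eq:cond} and the orders in \eqref{eq:rates} are the same throughout a
class. The estimators in the next theorem are arbitrary functions of $\Gsub$, and
may be designed with knowledge of the class.

\begin{theorem}\label{thm:lower}
Let $\theta$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] If some estimator of $q$ is consistent throughout the class of
$\theta$, then \eqref{eq:cond} holds.
\item[(ii)] Suppose that \eqref{eq:cond} holds and $c\lesssim n_0^{-\epsilon}$
for some $\epsilon>0$. Then no estimator satisfies any one of the bounds
\eqref{eq:rates} throughout the class with $o_\pr$ in place of $O_\pr$. Unless
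$I_\star\gg m^2$, no estimator equals $m$ with probability tending to one
throughout the class.
\end{enumerate}
\end{theorem}

We use Le Cam's two-point method with the following pairs of models. Let
$\Delta_j=\min\{1,I_j^{-1/2}\}$.

\begin{proposition}\label{prop:pairs}
Let $\theta$ satisfy Assumption~\ref{ass} and $c\lesssim n_0^{-\epsilon}$. For
each of the properties below, the class of $\theta$ contains sequences
$\theta',\theta''$ with that property under which the laws of $\Gsub$ are
eventually within total variation distance $1/2$.
\begin{enumerate}
\item[(a)] $|\log(\lambda''/\lambda')|\gtrsim\Delta_1$.
\item[(b)] $|\log(\mu''/\mu')|\gtrsim\Delta_2$ and
$|\log(q''/q')|\gtrsim\Delta_2$.
\item[(c)] Provided that $I_\star\lesssim m^2$: \ $m''\ne m'$,
$|\log(q''/q')|\gtrsim\Delta_3$, and
$|\log(\mu''/\mu')|+n_0^{-1}\gtrsim p\Delta_3$.
\end{enumerate}
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:lower}]
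An estimator whose error is of smaller order than the separation of such a pair
would give a test between $\theta'$ and $\theta''$ with vanishing error
probabilities. This is impossible, and it is enough to find a pair along a
subsequence.

(i) If \eqref{eq:cond} fails, then $I_2$ or $I_3$ is bounded along a subsequence.
In the first case $c\lesssim n_0^{-1/2}$, and (b) applies with
$\Delta_2\asymp1$. In the second case $c\lesssim n_0^{-1/9}$ by \eqref{eq:amgm},
and (c) applies with $\Delta_3\asymp1$.

(ii) The terms $I_1^{-1/2}$ and $I_2^{-1/2}$ are covered by (a) and (b). If
$I_\star\gg m^2$ fails, pass to a subsequence with $I_\star\lesssim m^2$. There
(c) rules out exact recovery of $m$. It also covers the terms $\delta$ and
$p\delta$ along any further subsequence where they exceed $I_2^{-1/2}$, because
$I_2^{-1/2}\gg n_0^{-1}$. \qed
\end{proof}

\section{Attainable sample sizes}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, condition \eqref{eq:cond} is
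necessary and sufficient for consistent estimation on a class. Taking the worst
case over $q$ gives the following.

\begin{corollary}
Let $\theta$ satisfy Assumption~\ref{ass}. There is an estimator of
$(\lambda,\mu,q)$ that is consistent for all sequences $\theta'$ satisfying
Assumption~\ref{ass} with $\lambda'\asymp\lambda$ and $\mu'\asymp\mu$ if and only if
\[
 n_0\ \gg\ (n/\lambda)^{9/10}\mu^{4/5}.
\]
\end{corollary}

\begin{proof}
The condition says that $n_0\mu c^9\to\infty$. It implies \eqref{eq:cond} by
\eqref{eq:amgm} and $n_0\mu c^9=dc^6I_2$. Conversely, if such an estimator exists,
then $I_2\to\infty$ by Theorem~\ref{thm:lower}, so $\mu^2\ll n_0$. Take
$m'=\lceil(n_0\mu)^{1/3}\rceil$, $p'=\mu/m'$ and $q'=m'\rho/\mu^2$. Then
$p',q'\to0$, the values of $\lambda$ and $\mu$ are unchanged, and
$I_3'\asymp c^3(n_0\mu)^{1/3}$. This must diverge by Theorem~\ref{thm:lower}. \qed
\end{proof}

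Consider now $\lambda\asymp\mu\asymp1$. Then $m\asymp nq$, $c\asymp n_0/n$ and
$I_3\lesssim I_2$, so \eqref{eq:cond} becomes
\[
 n_0\ \gg\ \min\big\{n^{2/3}q^{-1/3},\ n^{5/4}q^{1/2}\big\}.
\]
For constant $q$ this is the condition of \cite{KLL}, which is therefore
necessary. As $q$ decreases, the threshold rises to $n^{9/10}$ at
$q\asymp n^{-7/10}$, and then falls to $n^{3/4}$ at $q\asymp n^{-1}$. The number
of communities is recovered exactly when $m\ll n_0n^{-3/4}$.

For example, let $q\asymp n^{-9/10}$ and $n_0\asymp n^{9/10}$. By
\eqref{eq:cycle} below, the expected number of cycles in $\Gsub$ is at most
$\sum_{k\ge3}((d+c)^k+mc^k)=O(n^{-1/5})$. The estimator of $q$ in \cite{KLL} is
proportional to the triangle count, so it is inconsistent here. In contrast,
$\pr(\hat m=m)\to1$ and $\hat q/q=1+O_\pr(n^{-7/20})$.

For $\lambda\lesssim1$, Theorem~\ref{thm:lower}(ii) covers all
$n_0\le n^{1-\epsilon}$. For larger samples the rates \eqref{eq:rates} remain
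valid, but their optimality is claimed only when $c$ is polynomially small. The
regimes $d\to\infty$ and $\mu\to0$ are not treated here.

\section{Technical proofs}

\subsection{Analysis of subgraph densities}

\begin{proof}[of Proposition~\ref{prop:dens}]
Let $Y_{ij}=\sum_kB_{i,k}B_{j,k}$. Given the memberships, the pairs $e$ are linked
independently with probabilities $1-(1-q)^{Y_e}$, which lie between
$qY_e-q^2\binom{Y_e}{2}$ and $qY_e$. For any graph $R$ define
\begin{equation}\label{eq:colour}
 s(R)=\E\prod_{e\in R}qY_e
 =\sum_{\phi:R\to[m]}q^{|R|}\prod_{i\in V(R)}p^{\#\{\phi(e)\,:\,e\ni i\}} .
\end{equation}
Then $\pr(R\subset G)\le s(R)$. We call the maps $\phi$ colourings.

Conditioning on the centre of a star gives $s(S_j)=\E(pqK)^j$, where $K$ is
binomial with parameters $m$ and $p$. The first three cumulants of $pqK$ are
$\rho$, $\rho b$ and $\rho b(b-\rho/m)$, which yields the formulas for stars. The
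$m\times m$ matrix $(q\,\E B_{1,k}B_{1,l})_{k,l}$ has the eigenvalue $\rho+b$ once
and the eigenvalue $b$ with multiplicity $m-1$. Taking the trace of its $k$-th
power,
\begin{equation}\label{eq:cycle}
 s(k\text{-cycle})=(\rho+b)^k+(m-1)b^k .
\end{equation}

It remains to bound
\[
 s(H)-\pr(H\subset G)\le
 \sum_{e\in H}\E\Big[q^2\binom{Y_e}{2}\prod_{e'\in H\setminus\{e\}}qY_{e'}\Big].
\]
The right side expands into colourings in which $e$ has a second, different
colour. Summing over second colours that are new to at least one endpoint of $e$
multiplies a term of \eqref{eq:colour} by $O(pq)+O(mp^2q)=O(\rho)$. For a star
there are no other second colours, since one endpoint is a leaf. For a triangle,
the remaining case is that both other links carry the second colour. It
contributes $O(m^2p^5q^4)$, which is $O(\rho s(\tri))$ because
$s(\tri)\ge mp^3q^3$. \qed
\end{proof}

\subsection{Analysis of observed densities}

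\begin{proof}[of Proposition~\ref{prop:emp}]
By \eqref{eq:colour}, attaching a new leaf to a graph of bounded size multiplies
$s$ by at most $O(pq)+mp^2q=O(\rho)$. If $R$ is a union of two copies of $H$ with
a common node, then a spanning subgraph of $R$ arises from $H$ by repeatedly
attaching leaves. With $v=v(H)$ it follows that
\[
 n_0^{v(R)}\pr(R\subset G)\lesssim n_0^{v}s(H)\,d^{\,v(R)-v}\lesssim n_0^vs(H).
\]
Node-disjoint copies occur independently. So the number of copies of $H$ has
variance $O(n_0^vs(H))$, and $\hat s(H)$ has variance $O(s(H)n_0^{-v})$. The
squared bias $O(\rho^2s(H)^2)$ is of smaller order, because $\rho\lesssim1/n_0$
and $n_0^vs(H)\lesssim n_0$ for each of the four graphs, by \eqref{eq:rel}. \qed
\end{proof}

\subsection{Analysis of a splitting community}

Let $\mathcal M$ be the space of signed measures on graphs with node set $[n_0]$,
and let $\|\cdot\|$ be its $\ell^1$ norm. Write $[F]$ for the point mass at the
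link set $F$. The product $[F][F']=[F\cup F']$ makes $\mathcal M$ a commutative
algebra with unit $1=[\emptyset]$ and $\|\sigma\sigma'\|\le\|\sigma\|\|\sigma'\|$.
If $Q$ is the law of the links created by one community, then $\Gsub$ has law
$Q^m$.

Put $D_e=[\{e\}]-1$ and $D_R=\prod_{e\in R}D_e$. These elements form a basis, and
$D_e^2=-D_e$. The maps $\chi_F(\sigma)=\sigma\{F':F'\cap F=\emptyset\}$ are linear
and multiplicative, and $|\chi_F(\sigma)|\le\|\sigma\|$. They separate points,
because $\chi_F(D_R)=(-1)^{|R|}1(R\subset F)$.

For $t\in[0,1]$ we define a \emph{splitting community}. Nodes independently
receive types $0,1,2,3$ with probabilities
\[
 \pi_0=(1-p)(1-tp),\qquad \pi_1=\pi_2=\tfrac{1+t}{2}\,p-tp^2,\qquad \pi_3=tp^2 .
\]
Given the types, pairs $e$ are linked independently with probabilities $W_e$.
Here $W_e=0$ if an endpoint has type $0$, $W_e=\frac{1-t}{1+t}q$ if the types are
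$1$ and $2$, $W_e=2q-q^2$ if both types are $3$, and $W_e=q$ otherwise. Call the
resulting law $Q_t$. Then $Q_0=Q$. Also $Q_1=Q^2$, with type $3$ representing
membership in both communities. Writing $f_t(R)=\E\prod_{e\in R}W_e$, we have
\[
 Q_t=\E\prod_e(1+W_eD_e)=\sum_Rf_t(R)D_R .
\]
All $\chi_F(Q_t)$ are positive, so M\"obius inversion gives
\begin{equation}\label{eq:log}
 Q_t=\exp\Big(\sum_{R\neq\emptyset}k_RD_R\Big),\qquad
 k_R=k_R(t,p,q)=\sum_{F\subset R}(-1)^{|F|}\log\chi_F(Q_t).
\end{equation}
The function $k_R$ depends only on the isomorphism type of $R$, and not on $n_0$.
It satisfies $k_R(1,p,q)=2k_R(0,p,q)$, and at $t=0$,
\begin{equation}\label{eq:k12}
 k_{S_1}=-\log(1-p^2q),\qquad
 k_{S_2}=\log\Big(1+\frac{p^3q^2(1-p)}{(1-p^2q)^2}\Big).
\end{equation}

\begin{lemma}\label{lem:exp}
For disconnected $R$ we have $k_R=0$. For each integer $L\ge3$ there is
$p_*\in(0,1/2)$ such that the following hold for $p\le p_*$.
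\begin{enumerate}
\item[(i)] If $R$ is connected and $v(R)\le L+1$, then
\[
 k_R=p^{v(R)}q^{|R|}\big(g_R(t)+p\,h_R(t,p,q)\big),
\]
where $g_R$ and $h_R$ are smooth on $[0,1]\times[0,p_*]\times[0,1]$ and
$g_R(0)=1$. For trees $g_R(t)=1+t$, and $g_\tri(t)=1+t^3$.
\item[(ii)] If $c$ is below a certain absolute constant, then for
$\partial\in\{\partial_t,p\partial_p,q\partial_q\}$,
\[
 \Big\|\,\partial\!\!\sum_{v(R)>L+1}\!\!k_RD_R\Big\|\lesssim n_0c^{L+1},
\]
with a constant depending only on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the cluster expansion in the following form; see \cite{KP} and
\cite[Proposition~5.3 and Theorem~5.4]{FV}. Let numbers $|z(U)|\le\bar z(U)$ be
attached to the sets $U\subset[n_0]$ with $|U|\ge2$, and suppose that
\begin{equation}\label{eq:kp}
 \sum_{U\ni i}\bar z(U)\exp(|U|)\le1\qquad\text{for all }i\in[n_0].
\end{equation}
Let $\Xi$ be the sum of $\prod_iz(U_i)$ over all families of pairwise disjoint
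sets. Then
\begin{equation}\label{eq:cluster}
 \Xi=\exp\Big(\sum_{j\ge1}\sum_{U_1,\dots,U_j}
 \varphi(U_1,\dots,U_j)\prod_{i=1}^jz(U_i)\Big).
\end{equation}
The real coefficients $\varphi$ do not depend on $z$, equal $1$ for $j=1$, and
vanish unless the intersection graph of $U_1,\dots,U_j$ is connected. Furthermore,
\begin{equation}\label{eq:abs}
 \sum_{j\ge1}\sum_{U_1,\dots,U_j}|\varphi(U_1,\dots,U_j)|\prod_i\bar z(U_i)
 \le\sum_U\bar z(U)\exp(|U|)\le n_0 .
\end{equation}
Applying each $\chi_F$ shows that the same holds for $z(U)\in\mathcal M$ with
$\|z(U)\|\le\bar z(U)$.

Let $z(U)$ be the sum of $f_t(R)D_R$ over connected $R$ with $V(R)=U$. Since
$f_t$ factorizes over components, $\Xi=Q_t$. To bound $z(U)$ we use a tree
partition in the manner of Penrose \cite{Pen}. Fix an order of the node pairs.
The connected graphs on $U$ whose minimum spanning tree is $T$ are exactly those
between $T$ and a certain graph $T^+$. Therefore
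\[
 z(U)=\sum_T\E\prod_{e\in T}W_eD_e\prod_{e\in T^+\setminus T}(1+W_eD_e).
\]
With $v=|U|$, there are $v^{v-2}$ trees and $3^v$ assignments of nonzero types.
For $i\ne0$ we have $\pi_i,|\partial\pi_i|\le2p$. For fixed types,
$\|W_eD_e\|,\|\partial W_eD_e\|\le4q$ and $\|1+W_eD_e\|=1$. Each product has at
most $v^2$ factors, so
\[
 \|z(U)\|,\ \|\partial z(U)\|\ \le\ z_0(U):=4v^v(6p)^v(4q)^{v-1}.
\]
At most $n_0^{v-1}/(v-1)!$ sets of size $v$ contain a given node. Hence
$\bar z(U)=y^{|U|-1}z_0(U)$ satisfies \eqref{eq:kp} when $cy$ equals a small
absolute constant. For small $c$ we have $y\ge2$.

Expanding a term of \eqref{eq:cluster} gives multiples of
$\prod_if_t(R_i)\,D_R$, where $R=\bigcup_iR_i$ is connected and
$V(R)=\bigcup_iU_i$. If $v(R)>L+1$, then $r=\sum_i(|U_i|-1)\ge L+1$. Since
$j\le r$,
\[
 \Big\|\partial\prod_iz(U_i)\Big\|\le r\,y^{-r}\prod_i\bar z(U_i)
 \le(L+1)\,y^{-L-1}\prod_i\bar z(U_i).
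\]
With \eqref{eq:abs}, this justifies termwise differentiation and proves (ii).

The quantity $\chi_F(Q_t)$ factorizes over the components of $F$, so
\eqref{eq:log} gives $k_R=0$ for disconnected $R$. For (i), note that
$\chi_F(Q_t)$ is a polynomial in $(p,q)$ of the form $1+O(p^2)$, with coefficients
smooth in $t$. So $k_R$ is holomorphic for $|p|<2p_*$, $|q|<2$ if $p_*$ is small,
and its Taylor series can be read from \eqref{eq:cluster}. The term $j=1$ gives
$f_t(R)$. Each $f_t(R_i)$ is divisible by $p^{v(R_i)}q^{|R_i|}$. For $j\ge2$ the
sets overlap, so $\sum_iv(R_i)\ge v(R)+1$ and the term is divisible by
$p^{v(R)+1}q^{|R|}$. This gives the stated form, with $h_R$ smooth by Cauchy's
formula.

Only types $1$ and $2$ contribute to the lowest power of $p$ in $f_t(R)$. Hence
$g_R(0)=1$, and $g_R$ is computed from the stochastic matrix
\[
 \frac12\begin{pmatrix}1+t&\ 1-t\\1-t&\ 1+t\end{pmatrix}.
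\]
In a tree the root contributes $1+t$ and each further node contributes a row sum,
which is $1$. For the triangle we get the trace of the third power, $1+t^3$. \qed
\end{proof}

\subsection{Analysis of planted subgraphs}

Let $\Sigma_H$ be the sum of $D_R$ over all copies $R$ of $H$ on $[n_0]$.

\begin{lemma}\label{lem:plant}
Let $H$ be connected, with $v$ nodes and $\ell\ge1$ links. Let $q\le1/2$ and
$c\le1$. Then for integers $M$, with constants depending only on $H$,
\begin{align}
 \|\Sigma_HQ^M\|^2&\lesssim n_0^v\,(Mp^vq^\ell)^{-1}, && M\ge1,\label{eq:one}\\
 \|\Sigma_HQ^M\|^2&\lesssim n_0^v\,(Mp^2q)^{-\ell}, && M\ge\ell.\label{eq:many}
\end{align}
\end{lemma}

\begin{proof}
Say that a random variable $\zeta$ \emph{represents} $\sigma\in\mathcal M$ for a
random graph $\Gamma$ if $\sigma\{F\}=\E[\zeta\,1(\Gamma=F)]$ for all $F$. In
that case $\|\sigma\|^2\le\E\zeta^2$.

Consider one community, with memberships $B_i$, coins $C_e$, and member set
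$X\subset[n_0]$. For a link set $F$ with $v(F)\le v$ and for $J\subset V(F)$, let
$E_J$ be the set of pairs in $X$ that meet $J$ and are not in $F$. Define
\[
 \xi_F=\sum_{J\subset V(F)}(1-p)^{|J|}p^{v(F)-|J|}
 \prod_{i\in V(F)}\frac{B_i}{p}\ \prod_{e\in F}\frac{C_e}{q}\
 \prod_{e\in E_J}\frac{1-C_e}{1-q}.
\]
For fixed $J$, the three products form a probability density. Under it
$V(F)\subset X$, the links of $F$ are present, no other link meets $J$, and all
other variables keep their laws. The community then creates the union of $F$ and
a Bernoulli$(q)$ graph on $X\setminus J$. After averaging over $J$, the set
$X\setminus J$ contains each node independently with probability $p$. Thus
$\xi_F$ represents $[F]Q$, and $\E\xi_F=1$. We claim that
\begin{equation}\label{eq:xi}
 \E\xi_F\xi_{F'}=
 \begin{cases}
  1+O(q) & \text{if }V(F)\cap V(F')=\emptyset,\\
  O\big(p^{-|V(F)\cap V(F')|}q^{-|F\cap F'|}\big) & \text{in general.}
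 \end{cases}
\end{equation}
Fix $J$ and $J'$. The membership factors give $p^{-|V(F)\cap V(F')|}$ and
condition $X$ to contain $V(F)\cup V(F')$. Given $X$, a pair occurring in only one
density contributes $1$. A pair occurring in both contributes $1/q$, $1/(1-q)$ or
$0$, according as it is forced to be present twice, absent twice, or once each.
In the node-disjoint case, at most $v^2$ pairs occur in both densities, and all of
them are forced to be absent twice. In general at most $v|X|$ pairs are forced to
be absent twice, and the conditional mean of $(1-q)^{-v|X|}$ is at most
\[
 (1-q)^{-2v^2}\exp\big(n_0p\,((1-q)^{-v}-1)\big)=O(1).
\]
This proves \eqref{eq:xi}.

The variable $\zeta=\sum_R\sum_{F\subset R}(-1)^{|R\setminus F|}\xi_F$, with $R$
ranging over the copies of $H$, represents $\Sigma_HQ$ and has mean zero. In
$\E\zeta^2$, a node-disjoint pair $R,R'$ contributes $O(q)$, since the ones in
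\eqref{eq:xi} cancel. As $\ell+1\ge v$, these pairs contribute in total at most a
constant times
\[
 n_0^{2v}q\le n_0^vp^{-v}q^{-\ell}c^v .
\]
If $R$ and $R'$ share $r\ge1$ nodes and $h$ links, then $\ell-h\ge v-r$ by
connectedness. Such pairs contribute at most a constant times
\[
 n_0^{2v-r}p^{-r}q^{-h}\le n_0^vp^{-v}q^{-\ell}c^{v-r}.
\]
The average of the variables $\zeta$ of $M$ independent communities represents
$\Sigma_HQ^M$ for their union. Its second moment is $\E\zeta^2/M$, which proves
\eqref{eq:one}.

For \eqref{eq:many} we plant each link in a different community. By
\eqref{eq:xi}, the covariance matrix of $(\xi_{\{e\}})_e$ has absolute row sums
\[
 O\big((p^2q)^{-1}+n_0/p+n_0^2q\big)=O\big((p^2q)^{-1}(1+c+c^2)\big),
\]
so its operator norm is $O(1/(p^2q))$. Divide the communities into $\ell$ groups
of size at least $\floor{M/\ell}$, and let $\zeta_{j,e}$ be the average of
$\xi_{\{e\}}-1$ over group $j$. The covariance matrix $\Lambda_j$ of
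$(\zeta_{j,e})_e$ has operator norm $O(1/(Mp^2q))$. List the links of each copy
$R$ as $e_1(R),\dots,e_\ell(R)$. Then $\sum_R\prod_j\zeta_{j,e_j(R)}$ represents
$\Sigma_HQ^M$. Its second moment is the quadratic form of
$\Lambda_1\otimes\dots\otimes\Lambda_\ell$ at a zero-one vector with at most
$n_0^v$ ones, and \eqref{eq:many} follows. \qed
\end{proof}

\subsection{Analysis of total variation distances}

Fix $\epsilon>0$ and put $L=\lceil3+2/\epsilon\rceil$. For real $x\ge L+2$, with
$t=x-\floor x$, define
\[
 P_{x,p,q}=Q^{\floor x-1}Q_t,\qquad
 \kappa_R=(\floor x-1)\,k_R(0,p,q)+k_R(t,p,q).
\]
Then $P_{x,p,q}=\exp(\sum_R\kappa_RD_R)$ is a probability measure. It is
continuous in $x$, as is $\kappa_R$, and at $x=m$ it is the law of $\Gsub$. From
now on $\mu$, $d$ and the indices $I$ are computed with $x$ in place of $m$, so
\eqref{eq:rel} still holds.

For connected $H$ with $v\le L+1$ nodes and $\ell$ links, define the vector
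\[
 a_H=(xp^vq^\ell)^{-1}\,
 (x\partial_x\kappa_H,\ p\partial_p\kappa_H,\ q\partial_q\kappa_H),
\]
using right derivatives at integer $x$. For $p\le p_*$, Lemma~\ref{lem:exp}(i)
gives $a_H=(g_H'(t),v\beta,\ell\beta)+O(p)$, where
$\beta=(\floor x-1+g_H(t))/x$. So $a_H$ is bounded, and
\begin{equation}\label{eq:a}
 a_T=(1,\,|T|+1,\,|T|)+O(p),\qquad a_\tri=(3t^2,3,3)+O(p+1/x),
\end{equation}
for every tree $T$ with at most $L$ links. Up to $O(p)$, the vectors $a_T$ lie in
one plane. This is why trees carry only weak information about the third
parameter.

\begin{lemma}\label{lem:speed}
Consider a piecewise smooth path in the region
\begin{equation}\label{eq:region}
 x\ge L+2,\quad p\le p_*,\quad q\le\tfrac12,\quad d\le A,\quad
 \mu\ge1/A,\quad c\le n_0^{-\epsilon},
\end{equation}
along which $(\log x,\log p,\log q)$ has velocity $w$ with $\|w\|_\infty\le2$. For
large $n_0$, the derivative $\dot P$ of $P_{x,p,q}$ along the path satisfies,
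almost everywhere,
\[
 \|\dot P\|\lesssim I_1^{1/2}|a_{S_1}\!\cdot w|+I_2^{1/2}|a_{S_2}\!\cdot w|
 +\frac{I_\star^{1/2}}{p}\max_T|a_T\cdot w|
 +I_\tri^{1/2}|a_\tri\!\cdot w|+(xc^4)^{1/2}.
\]
Here $T$ ranges over trees with $3$ to $L$ links, and the constant depends only on
$A$ and $\epsilon$.
\end{lemma}

\begin{proof}
We have $\dot P=\sum_R\dot\kappa_RD_RP$. By Lemma~\ref{lem:exp}(ii), the graphs
with more than $L+1$ nodes contribute $O(xn_0c^{L+1})$. Since $xc^2=n_0dq$, this
is $O(n_0^2c^{L-1})=O(c^2)$ by the choice of $L$, and it is absorbed in
$(xc^4)^{1/2}$.

Finitely many connected isomorphism types $H$ remain. Put $M=\floor x-1$, so that
$M\ge L$ and $M\asymp x$. As $\|Q_t\|=1$, the type $H$ contributes at most
\[
 xp^vq^\ell\,\|\Sigma_HQ^M\|\;|a_H\cdot w|.
\]
If $H$ contains a cycle, then $\ell\ge v$, and \eqref{eq:one} shows that the
coefficient of $|a_H\cdot w|$ is $O((xc^v)^{1/2})$. This gives the last two terms.
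If $H$ is a tree, \eqref{eq:many} shows that the square of the coefficient is
$O(n_0d^\ell\mu^{2-2\ell})$. The expression $n_0d^\ell\mu^{2-2\ell}$ equals $I_1$,
$I_2$ and $I_\star/p^2$ for $\ell=1,2,3$, and each further link multiplies it by
$d/\mu^2\le A^3$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:pairs}]
We mark quantities of the given sequence $\theta$ by a superscript $\circ$; the
$\Delta_j$ also refer to this sequence. Unmarked parameters vary along a path
starting at
\[
 \theta'=(m',p',q')=\big((L+2)m^\circ,\ p_*p^\circ/4,\ \eta q^\circ\big),
\]
where $\eta<1/8$ is a small constant. Each path below has $\|w\|_\infty\le2$ and
duration $\tau\le\log2$, has $x$ nondecreasing, and ends at a point $\theta''$
with integer $x$. Every coordinate therefore changes by a factor of at most $4$,
and $\theta',\theta''$ belong to the class of $\theta$. For small $\eta$ the path
stays in \eqref{eq:region}, with $A$ independent of $\eta$. Along it, each of the
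indices satisfies $I\lesssim\eta I^\circ$. Also $I_\star/p^2+xc^4\lesssim I_2$ by
\eqref{eq:rel}.

In cases (a), (b), (c), with $j=1,2,3$ respectively, we will have
\begin{equation}\label{eq:goal}
 \tau\asymp\Delta_j,\qquad \|\dot P\|\lesssim(\eta I_j^\circ)^{1/2},
\end{equation}
with constants independent of $\eta$. Then
$\|P_{\theta''}-P_{\theta'}\|\lesssim\eta^{1/2}$, so the total variation distance
is at most $1/2$ once $\eta$ is small enough.

(a) Take $w=(0,0,1)$ and $\tau=\Delta_1\log2$. By Lemma~\ref{lem:speed} and
\eqref{eq:rel}, $\|\dot P\|\lesssim I_1^{1/2}$. This gives \eqref{eq:goal}, and
$\log(\lambda''/\lambda')=\tau$.

(b) At scales where $\mu^\circ q^\circ\le1$, take $w=(0,-1,2)$ and
$\tau=\Delta_2\log2$. Then $\kappa_{S_1}$ is constant by \eqref{eq:k12}, so
$a_{S_1}\cdot w=0$ and $\|\dot P\|\lesssim(I_2+I_\tri)^{1/2}$. Since
$I_\tri^\circ\le I_2^\circ$, we get \eqref{eq:goal}. The changes in $\log\mu$ and
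$\log q$ are $-\tau$ and $2\tau$.

At the other scales, $p^\circ=\rho^\circ/(\mu^\circ q^\circ)\lesssim1/n_0$ and
$m^\circ\gtrsim n_0$. Let $x$ increase from $m'$ to
$m''=m'+\lceil m'\Delta_2\rceil$ with $w_1=1$. Because
$\Delta_2\gtrsim n_0^{-1/2}$, we have $\tau=\log(m''/m')\asymp\Delta_2$. Determine
$w_2$ and $w_3$ from the linear equations $a_{S_1}\cdot w=a_\tri\cdot w=0$. By
\eqref{eq:a}, their unique solution is
\[
 w=(1,\ t^2-1,\ 1-2t^2)+O(1/n_0).
\]
This is a differential equation whose right side is bounded, and smooth between
consecutive integer values of $x$, so the path exists. Lemma~\ref{lem:speed} gives
$\|\dot P\|\lesssim I_2^{1/2}$, and hence \eqref{eq:goal}. Both $\kappa_{S_1}$ and
$\kappa_\tri$ are conserved. At the endpoints they equal $xp^2q$ and $xp^3q^3$ up
to factors $1+O(1/n_0)$. It follows that $\log p$ changes by
$-2\tau/3+O(1/n_0)$, while $\log q$ and $\log\mu$ both change by
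$\tau/3+O(1/n_0)$, which is of order $\Delta_2$.

(c) Let $x$ increase from $m'$ to $m''=m'+\lceil m'\Delta_3\rceil$ with $w_1=1$.
Here $I_\star^\circ\lesssim(m^\circ)^2$ and $I_\tri^\circ\lesssim m^\circ$, so
$m'\Delta_3\gtrsim1$ and $\tau\asymp\Delta_3$. This time determine $w_2$ and $w_3$
from $a_{S_1}\cdot w=a_{S_2}\cdot w=0$. By \eqref{eq:a},
\[
 w=(1,-1,1)+O(p).
\]
We may assume that $p_*$ was chosen so small, depending only on $L$, that the
error is at most $1/2$ in each coordinate. The path then exists as before, and
$\log(q''/q')\ge\tau/2$. By \eqref{eq:a} again, $a_T\cdot w=O(p)$ for every tree
with at most $L$ links. Lemma~\ref{lem:speed} now gives
$\|\dot P\|\lesssim I_\star^{1/2}+I_\tri^{1/2}$, which proves \eqref{eq:goal}.

Finally, $\kappa_{S_2}/\kappa_{S_1}^2$ is conserved along the path. By
\eqref{eq:k12} and $p^2q\lesssim1/n_0$, at integer $x$ it equals
$(1/\mu-1/x)(1+O(1/n_0))$. Comparing the endpoints and multiplying by $\mu'$ yields
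\[
 1-\mu'/\mu''=p'\,(1-m'/m'')+O(1/n_0).
\]
The first term on the right is of order $p^\circ\Delta_3$, which completes the
proof. \qed
\end{proof}

\end{document}
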